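# The deterministic oracle complexity of the split feasibility problem with multiple output sets and a demicontractive fixed-point constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case cost at which a deterministic method can approximately solve a consistent split feasibility problem with multiple output sets in infinite-dimensional Hilbert spaces, with or without a demicontractive fixed-point constraint. The output sets are accessed through their projections. Every constraint has its own tolerance and its own price per evaluation, and only evaluations are charged. The upper bounds rest on an inertial self-adaptive algorithm that gives each output its own clock. If the $j$th output is visited $N_j$ times, its residual is at most $\|T_j\|\operatorname{dist}(x_0,\Omega)/N_j$, where $\Omega$ is the solution set. This holds for all $j$ at once, for arbitrary $N_j$ and any finite number of outputs, and the algorithm uses no operator norm. The matching lower bound shows that, without the fixed-point constraint, the costs of the outputs add up. With it, an explicit formula describes how the cost is amplified.

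**Keywords:** Split feasibility problem with multiple output sets; Demicontractive mapping; Oracle complexity; Self-adaptive algorithm; Inertia; Lower bound

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. For $\kappa\in[0,1)$, a mapping $S:C\to C$ with $\operatorname{Fix}(S)\ne\emptyset$ is called $\kappa$-demicontractive if $\|Sx-u\|^2\le\|x-u\|^2+\kappa\|x-Sx\|^2$ for all $x\in C$ and $u\in\operatorname{Fix}(S)$. Equivalently,

$$\langle x-Sx,\,x-u\rangle\ge\tfrac{1-\kappa}{2}\|x-Sx\|^2 .\tag{1}$$

The split feasibility problem of Censor and Elfving [9] asks for a point of $C$ whose image under a bounded linear operator lies in a second convex set; see also [6]. Its version with multiple output sets (SFPMOS) [14, 20] involves bounded linear operators $T_j:H\to H_j$ and nonempty closed convex subsets $Q_j$ of real Hilbert spaces $H_j$. We consider the combined problem of finding a point of

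$$\Omega:=\operatorname{Fix}(S)\cap\bigcap_{j=1}^pT_j^{-1}(Q_j).\tag{2}$$

Operators may be repeated in this list. We say that $S$ is *absent* when it is known to be the identity.

Berinde [4] treated (2) for $p=1$. Reich and Tuyen [21] approached the SFPMOS through the generalized Fermat–Torricelli function $\sum_j\beta_jd_j$ in place of a sum of squares, where

$$d_j(x):=\operatorname{dist}(T_jx,Q_j).$$

Gebregiorgis, Kumam and Sitthithakerngkiet [12] combined these ideas in a relaxed inertial viscosity algorithm for (2), whose basic step is

$$y\mapsto y-\tau\sum_j\beta_jT_j^*\frac{r_j}{\|r_j\|}.$$

Here $r_j$ is the residual of $T_jy$ with respect to a relaxation of $Q_j$, and the sum runs over the nonzero residuals. They obtained a strong convergence result without a rate. Their method evaluates every constraint at every iteration, although the constraints may differ greatly in price and in the accuracy required of them.

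This leaves a basic question. *What does it cost to satisfy the constraints together, compared with satisfying each of them alone?*

To make the question precise, suppose that $\|T_j\|\le L_j$ and $\operatorname{dist}(x_0,\Omega)\le R$. We seek $x\in C$ with

$$\|x-Sx\|\le\varepsilon_0,\qquad d_j(x)\le\varepsilon_j\quad(1\le j\le p).\tag{3}$$

An evaluation of $T_j$, $T_j^*$ or $P_{Q_j}$ has price $c_j>0$, and an evaluation of $S$ has price $c_0>0$. Put

$$n_0:=\frac{2R}{(1-\kappa)\varepsilon_0},\qquad n_j:=\frac{L_jR}{\varepsilon_j},\qquad 
\Phi:=\max_{1\le\ell\le n_0}\ \ell\sum_{0\le j\le p,\ n_j\ge\ell}c_jn_j,\tag{4}$$

and assume that all $n_j$ exceed $1$.

Several special cases and related problems have been studied. For one linear equation the complexity has order $n_1$ (Nemirovsky [19]). For $p$ outputs with equal parameters and no mapping $S$, accelerated level methods [11, 16] give order $pn_1$, and the construction of Woodworth and Srebro [22] gives a deterministic lower bound of that order. Gradient sliding [17, 18] separates the complexities of two functions. Its recursive extension [15] has a constant that grows exponentially with the number of levels. Zhang and Jaillet [23] update dual blocks at different deterministic rates, using bounds on the operator norms, and estimate an aggregated gap. Nonuniform random sampling [1, 10] gives guarantees in expectation.

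To our knowledge, neither a deterministic bound for each output with a constant independent of $p$, nor a matching lower bound for unequal parameters, was available. We prove the following.

- For arbitrary positive integers $N_j$, Algorithm 1 visits output $j$ exactly $N_j$ times and achieves $d_j(x)\le\|T_j\|\operatorname{dist}(x_0,\Omega)/N_j$ for every output accessed by projection. In the same run, an output accessed through Hölder continuous subgradients obeys a bound that depends only on its own data, its own $N_j$ and $\operatorname{dist}(x_0,\Omega)$ (Theorem 3).
- When $S$ is absent, the optimal deterministic cost of (3) is $\sum_{j\ge1}c_jn_j$, up to absolute constants (Theorem 9).
- When $S$ is present, the optimal deterministic cost is $\Phi$, up to absolute constants. One algorithm attains it for all prices (Theorems 4 and 9).
- When $S$ is absent and all $n_j\ge16$, we also determine the cost of the least squares and Fermat–Torricelli stopping criteria (Corollary 10).

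The cost statements concern outputs accessed by projection, and they charge only evaluations. The lower bounds are proved in infinite dimension, with a separate operator for each output. Determinism matters, since randomized methods can be cheaper when there are many comparable outputs [8].

We use several earlier ideas. With a single clock, Algorithm 1 is a variant of Lan's accelerated level methods [16], and it uses the half-spaces of Haugazeau [3, 13]. Its distance recursion resembles Blackwell's approachability argument [5]. The lower bound uses the resisting oracle technique [19, 22] and gates similar to those of [7]. The new ingredients are the coupling of arbitrarily many clocks through one sequence of projections, and an inequality (Lemma 7) that makes a single instance hard on all scales at once.

Section 2 fixes the notation and the model of computation. Section 3 contains the algorithms and the proofs of the upper and lower bounds. Section 4 gives a numerical example, and Section 5 concludes.

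## 2 Preliminaries

The metric projection onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,\,u-P_Kx\rangle\le0\qquad(u\in K).\tag{5}$$

The mapping $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $Sx=x$.

Assume that $\Omega\ne\emptyset$, fix $x_0\in C$, and write

$$R_0:=\operatorname{dist}(x_0,\Omega),\qquad \tau(z):=\|z-x_0\|^2,\qquad W(z):=\{u:\langle z-x_0,u-z\rangle\ge0\}.$$

**Definition 1** A point $z\in C$ is *admissible* if $\Omega\subset W(z)$.

**Lemma 1**

(i) *$u\in W(z)$ if and only if $\|u-z\|^2\le\tau(u)-\tau(z)$.*

(ii) *If $K$ is closed and convex and $\Omega\subset K\subset C$, then $P_Kx_0$ is admissible. In particular, $x_0$ is admissible.*

(iii) *The admissible points form a convex set, on which $\tau\le R_0^2$.*

*Proof* Part (i) follows from $\tau(u)=\tau(z)+2\langle z-x_0,u-z\rangle+\|u-z\|^2$, and (ii) follows from (5). By (i), a point $z\in C$ is admissible exactly when $\|u-z\|^2+\tau(z)\le\tau(u)$ for all $u\in\Omega$. This gives (iii). □

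**Definition 2** Fix $\kappa$, $R$, the bounds $L_j$ and the prices $c_j$. Let $H=H_1=\dots=H_p=C$ be separable and infinite-dimensional, and let $x_0=0$.

(1) An *instance* is a choice of the $T_j$, the $Q_j$ and a $\kappa$-demicontractive $S$ with $\|T_j\|\le L_j$, $\Omega\ne\emptyset$ and $R_0\le R$. It is *elementary* if every $Q_j$ is a single point, $S$ is continuous, and $I-S$ is demiclosed at zero.

(2) A *deterministic method* makes finitely many requests and then returns a point. A request is an evaluation of one of $T_j$, $T_j^*$, $P_{Q_j}$, $S$ at any vector. Each decision may be an arbitrary function of the parameters and the earlier answers.

(3) The *optimal cost* $\mathcal C$ is the infimum of the worst-case total price of the requests, over all deterministic methods that achieve (3) on every instance. When $S$ is absent, we write $\mathcal C_{\rm abs}$.

For positive masses $w_i$, real numbers $u_i$ and a finite index set $I$, put

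$$\operatorname{Var}_I(u):=\min_{c\in\mathbb R}\sum_{i\in I}w_i(u_i-c)^2 .$$

The next lemma uses the classical construction of isotonic regression [2].

**Lemma 2** *For every $u_0,\dots,u_{n+1}$ there is a nonincreasing sequence $v_0,\dots,v_{n+1}$ such that $v_0\ge u_0$, $v_{n+1}\le u_{n+1}$, and $\operatorname{Var}_I(v)\le\operatorname{Var}_I(u)$ for every set $I$ of consecutive indices.*

*Proof* Consider the polygonal graph whose successive pieces have width $w_i$ and slope $u_i$. Let $v_i$ be the slope of its least concave majorant over the $i$th piece. Split the indices into the maximal groups on which $v$ is constant.

On each group, the value of $v$ is the weighted mean of $u$. Since the graph lies below its majorant, the mean of $u$ over an initial part of the group is at most this value, and the mean over a final part is at least this value. In particular, $v_0\ge u_0$ and $v_{n+1}\le u_{n+1}$.

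If $I$ lies in one group, then $\operatorname{Var}_I(v)=0$. Otherwise, replace $u$ by its mean on the intersection of $I$ with each group, and truncate the result to $[\min_Iv,\max_Iv]$. Neither operation increases $\operatorname{Var}_I$, and the outcome is $v$ on $I$. □

## 3 Main results

The upper bounds hold in arbitrary real Hilbert spaces under the following assumptions.

**(C1)** $S$ is $\kappa$-demicontractive, $\Omega\ne\emptyset$ and $x_0\in C$.

**(C2)** Each output is *exact* or *relaxed*. For an exact output, $P_{Q_j}$ is available. For a relaxed output, $Q_j=\{q_j\le0\}$ with $q_j:H_j\to\mathbb R$ convex and continuous, and we can evaluate $q_j$ and a subgradient $q_j'$. In that case we assume that, for some $M_j\geq 0$ and $\alpha_j\in[0,1]$,

$$\|q_j'(a)-q_j'(b)\|\le M_j\|a-b\|^{\alpha_j}$$

for distinct $a,b$ in the image under $T_j$ of $\{x\in C:\|x-x_0\|\le R_0\}$. Bounded subgradients correspond to $\alpha_j=0$.

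**(C3)** All outputs are exact, $\|T_j\|\le L_j$, $R_0\le R$, and the numbers $n_j$ in (4) exceed $1$.

Assumption (C3) is needed only where it is stated. For $y\in C$, define

$$
\begin{aligned}
G_j(y)&:=\{u:\|r\|^2+\langle T_j^*r,u-y\rangle\le0\},\quad r:=T_jy-P_{Q_j}T_jy &&\text{(exact output)},\\
G_j(y)&:=\{u:q_j(T_jy)+\langle T_j^*q_j'(T_jy),u-y\rangle\le0\}&&\text{(relaxed output)},\\
G_0(y)&:=\{u:\tfrac{1-\kappa}2\|y-Sy\|^2+\langle y-Sy,u-y\rangle\le0\}.
\end{aligned}
$$

These sets contain $\Omega$, by (5), the subgradient inequality and (1), respectively. Each is a closed half-space or all of $H$. Since $\operatorname{Fix}(S)=C\cap\bigcap_{y\in C}G_0(y)$, the set $\Omega$ is closed and convex.

Computing $G_j(y)$ is called a *visit* to output $j$. A visit to an exact output costs $3c_j$.

---

**Algorithm 1** One clock for each output

**Step 0.** Take $J\subset\{1,\dots,p\}$, integers $N_j\ge1$ for $j\in J$, and an admissible point $z_0$. If $J=\emptyset$, return $x=z'=z_0$. Otherwise define the clocks

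$$\mathcal T_j:=\{l/N_j:0\le l\le N_j\}\ \text{(exact output)},\qquad \mathcal T_j:=\{(l/N_j)^2:0\le l\le N_j\}\ \text{(relaxed output)}.$$

Let $0=s_0<\dots<s_m=1$ list $\bigcup_{j\in J}\mathcal T_j$. Put $X_0:=0$ and $i:=0$.

**Step 1.** For every $j\in J$ with $s_i\in\mathcal T_j$, let $t$ be the next element of $\mathcal T_j$ and set

$$y:=\frac{X_i+(t-s_i)z_i}{t},\qquad Z_j:=G_j(y)\cap W(z_i).$$

Leave the other sets $Z_j$ unchanged.

**Step 2.** Let $z_{i+1}$ be the projection of $x_0$ onto $C\cap W(z_0)\cap\bigcap_{j\in J}Z_j$, and put

$$X_{i+1}:=X_i+(s_{i+1}-s_i)z_{i+1}.$$

**Step 3.** Increase $i$ by one. If $i<m$, go to Step 1. Otherwise return $x:=X_m$ and $z':=z_m$.

---

The algorithm stores at most $2p+1$ half-spaces. It uses none of $\|T_j\|$, $R_0$, $M_j$, $\alpha_j$. If $C=H$, Step 2 reduces to a quadratic program in at most $2p+1$ variables. If $C$ is hard to handle and $S$ is demicontractive on all of $H$, then $C$ can be listed as another output, with the identity as its operator.

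With one uniform clock and $x_i:=X_i/s_i$, Step 1 reads $y=x_i+\frac{i-1}{i+1}(x_i-x_{i-1})$ for $i\ge1$. It is thus an inertial step.

**Theorem 3** *Assume (C1) and (C2). Algorithm 1 is well defined and visits each $j\in J$ exactly $N_j$ times. The points $x$ and $z'$ are admissible, and $\tau(x)\ge\tau(z_0)$. Moreover, $\tau(z')-\tau(z_0)=\Delta^2$ for some $\Delta\in[0,R_0]$, and for every $j\in J$,*

$$d_j(x)\le\frac{\|T_j\|\,\Delta}{N_j}\qquad\text{if output } j \text{ is exact},\tag{6}$$

$$q_j(T_jx)\le\frac{M_j\,(2\|T_j\|\Delta)^{1+\alpha_j}}{N_j^{(1+3\alpha_j)/2}}\qquad\text{if output } j\text{ is relaxed}.\tag{7}$$

*Proof* We may assume that $J\neq\emptyset$. All the sets $Z_j$ are defined at $i=0$. By induction and Lemma 1(ii), the set in Step 2 contains $\Omega$ and every $z_i$ is admissible. The points $y$ and $X_i/s_i$ ($i\ge1$) are convex combinations of the $z_i$, so they are admissible too.

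Since $x\in W(z_0)$, we have $\tau(x)\ge\tau(z_0)$. Some output is visited at each step, so $z_{i+1}\in W(z_i)$. Hence $\tau(z_i)$ is nondecreasing and bounded by $R_0^2$.

Fix $j\in J$ and drop this index. Let $s=s_i<t=s_{i'}$ be consecutive elements of its clock, and let $y$ be the point of the visit made at time $s$. Put

$$h:=t-s,\qquad \bar z:=(X_{i'}-X_i)/h .$$

The point $\bar z$ is a convex combination of $z_{i+1},\dots,z_{i'}$, all of which lie in $G(y)\cap W(z_i)$. Therefore $\bar z\in G(y)$, and Lemma 1(i) and the convexity of $\tau$ give

$$\|\bar z-z_i\|^2\le\tau(\bar z)-\tau(z_i)\le\tau(z_{i'})-\tau(z_i).$$

Write $e_l$ for the value of $\|\bar z-z_i\|$ in the $l$th period of the clock. Telescoping yields

$$\sum_{l=1}^Ne_l^2\le\Delta^2.\tag{8}$$

We also have

$$X_{i'}=X_i+h\bar z=ty+h(\bar z-z_i).\tag{9}$$

*Exact output.* Put $D(s_i):=\operatorname{dist}(TX_i,s_iQ)$, so that $D(0)=0$ and $D(1)=d(x)$. Let

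$$b:=P_QTy,\qquad r:=Ty-b,\qquad \xi:=hT(\bar z-z_i).$$

By (9),

$$tr+\xi=TX_{i'}-tb=(TX_i-sb)+h(T\bar z-b).$$

The inclusion $\bar z\in G(y)$ says that $\langle r,T\bar z-b\rangle\le0$. By (5), $\langle r,TX_i-sb\rangle\le\langle r,TX_i-sb'\rangle$ for all $b'\in Q$. It follows that $\langle r,tr+\xi\rangle\le\|r\|D(s)$. Consequently,

$$
\begin{aligned}
D(t)^2\le\|tr+\xi\|^2&=2\langle tr,tr+\xi\rangle-\|tr\|^2+\|\xi\|^2\\
&\le2\|tr\|D(s)-\|tr\|^2+\|\xi\|^2\le D(s)^2+\|\xi\|^2 .
\end{aligned}
$$

In the $l$th period, $\|\xi\|\le\|T\|e_l/N$. Summing over the periods and using (8) proves (6).

*Relaxed output.* Put $F(0):=0$ and $F(s_i):=s_i\,q(TX_i/s_i)$ for $i\ge1$. The affine function $\psi(u):=q(Ty)+\langle q'(Ty),T(u-y)\rangle$ is a minorant of $q\circ T$, and $\psi(\bar z)\le0$. By (9),

$$t\psi(X_{i'}/t)\le F(s).$$

For admissible $u$, the subgradient inequality at $Tu$ and (C2) give

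$$q(Tu)\le\psi(u)+M\|T(u-y)\|^{1+\alpha}.$$

Take $u=X_{i'}/t$. In the $l$th period we have $t=l^2/N^2$ and $h\le2l/N^2$, so

$$F(t)\le F(s)+M\frac{h^{1+\alpha}}{t^\alpha}(\|T\|e_l)^{1+\alpha}\le F(s)+M\Big(\frac{2\|T\|e_l}{N}\Big)^{1+\alpha}.$$

By (8) and Hölder's inequality, $\sum_le_l^{1+\alpha}\le N^{(1-\alpha)/2}\Delta^{1+\alpha}$. Summing over the periods proves (7). □

We now include the fixed-point constraint.

---

**Algorithm 2** A method for problem (3)

**Step 0.** Put $\eta_0:=(1-\kappa)\varepsilon_0/2$ and $\eta_j:=\varepsilon_j/L_j$ for $j\geq1$. Let $J:=\{j\ge1:\eta_j\le\eta_0\}$ and $z:=x_0$.

**Step 1.** Run Algorithm 1 from $z$, with the set $J$ and $N_j:=\lceil\eta_0/\eta_j\rceil$. Let $(x,z')$ be the result.

**Step 2.** If $\tau(z')-\tau(z)>\eta_0^2$, put $z:=z'$ and go to Step 1.

**Step 3.** Test at $x$ the inequalities of (3) whose indices are not in $J$. Begin with index $0$ and continue in order of nondecreasing $\eta_j$. At the first index $j$ that fails, put

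$$z:=P_{C\cap W(x)\cap G_j(x)}\,x_0$$

and go to Step 1. If no index fails, return $x$.

---

This algorithm uses neither $R$ nor the prices, and it evaluates $S$ only on $C$.

**Theorem 4** *Assume (C1) and (C3). Algorithm 2 returns an admissible point satisfying (3), at a total price of at most $18\Phi$. It evaluates $S$ at most $2n_0^2$ times and visits output $j$ at most $4n_j\min\{n_j,n_0\}$ times.*

*Proof* By Lemma 1 and Theorem 3, the points $z$ and $x$ are always admissible. If Step 3 is reached, then $\Delta\le\eta_0$, and (6) gives $d_j(x)\le\varepsilon_j$ for $j\in J$. A returned point therefore satisfies (3).

Call each pass that starts at Step 1 a *round*, and note that $n_j=R/\eta_j$ for $0\le j\le p$. Give a round the level $\ell=n_0$ if it ends in Step 2, the level $\ell=n_j$ if it ends with a failure of index $j$, and the level $\ell=1$ if it returns a point. In all cases $1\le\ell\le n_0$.

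Suppose that index $j$ fails. By the Cauchy–Schwarz inequality, every point of $G_j(x)$ is at distance greater than $\eta_j$ from $x$. The new point $z^+$ lies in $W(x)\cap G_j(x)$, so

$$\tau(z^+)-\tau(z)\ge\tau(z^+)-\tau(x)\ge\|z^+-x\|^2>\eta_j^2 .$$

Thus every round that does not return a point increases $\tau(z)$ by more than $R^2/\ell^2$. Since $\tau(z)\le R^2$, the algorithm stops, and

$$\sum_{\text{rounds before the last}}\ell^{-2}\le1.\tag{10}$$

For $j\in J$ we have $N_j\le2n_j/n_0$. In any round, Step 1 and the evaluation of $S$ therefore cost at most

$$\frac6{n_0}\sum_{j\ge0,\ n_j\ge n_0}c_jn_j\le\frac{6\Phi}{n_0^2}\le\frac{6\Phi}{\ell^2}.$$

The outputs tested in a round of level $\ell$ have $n_j\ge\ell$. They cost at most $3\sum_{n_j\ge\ell}c_j\le3\Phi/\ell^2$. By (10), the total price is at most $9\Phi+9\Phi$.

Finally, (10) shows that there are at most $n_0^2+1\le2n_0^2$ rounds, and that an output $j\notin J$ is tested in at most $n_j^2+1$ of them. This gives the stated counts. □

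**Corollary 5** *Assume (C1). The returned points converge strongly to $P_\Omega x_0$ in each of the following cases.*

(i) *$S$ is absent, (C2) holds, and Algorithm 1 is run from $x_0$ on all outputs with $\min_jN_j\to\infty$.*

(ii) *(C3) holds, $I-S$ is demiclosed at zero, and Algorithm 2 is run with all tolerances tending to zero.*

*Proof* Put $x^\dagger:=P_\Omega x_0$. The returned points $x$ are admissible, so $\|x-x_0\|\le R_0$. Their weak cluster points lie in $\Omega$, by Theorems 3 and 4, the weak lower semicontinuity of $d_j$ and $q_j\circ T_j$, and demiclosedness. Hence $x\rightharpoonup x^\dagger$. Since $x^\dagger\in W(x)$, we obtain $\|x-x^\dagger\|^2\le\langle x^\dagger-x_0,x^\dagger-x\rangle\to0$. □

We turn to the lower bound, beginning with a packing lemma. Below, $|I|$ is the length of an interval $I$ and $\delta_a$ is the unit mass at $a$.

**Lemma 6** *Let $\mathcal F$ be a finite family of intervals $I=[a_I,b_I]$, with $a_I<b_I$ and weights $\mu_I>0$. Put $\nu:=\sum_I\mu_I(\delta_{a_I}+\delta_{b_I})$. Suppose that*

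$$\min_c\int_I(t-c)^2\,d\nu(t)\le\lambda|I|^3\qquad(I\in\mathcal F).\tag{11}$$

*Then the members of $\mathcal F$ contained in any compact interval $U$ have total weight at most $2080\lambda|U|$.*

*Proof* We first show that, for all $s\in\mathbb R$ and $h>0$,

$$\sum\{\mu_I:s\in I,\ |I|\le h\}\le512\lambda h.\tag{12}$$

Fix $r>0$. Let $\mathcal G$ consist of the members that contain $s$ and satisfy $b_I-s\le s-a_I$ and $r<s-a_I\le2r$. Suppose that $\mathcal G$ has total weight $M>0$.

Call $I\in\mathcal G$ *left-poor* if the members $I'\in\mathcal G$ with $a_{I'}\ge a_I$ have total weight less than $M/2$. By considering the left-poor member with the smallest left endpoint, we see that all left-poor members together weigh less than $M/2$. The same holds for the *right-poor* members, defined through the condition $b_{I'}\le b_I$.

Some $I\in\mathcal G$ is therefore neither left-poor nor right-poor. It carries $\nu$-mass at least $M/2$ to the left of $s-r$, and at least $M/2$ in $[s,b_I]$. Since $|I|\le4r$, assumption (11) gives

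$$\frac{Mr^2}4\le\frac M2\min_c\big[(c-s+r)_+^2+(s-c)_+^2\big]\le64\lambda r^3 .$$

Hence $M\le256\lambda r$. Sum over $r=h/2,h/4,\dots$, and treat the members with $b_I-s>s-a_I$ symmetrically. This proves (12).

Let $\mu(U)$ be the total weight of the members contained in $U$. Put $D:=\sup_U\mu(U)/|U|$, where $U$ ranges over the compact intervals of positive length. This number is finite because $\mathcal F$ is finite.

Take $I\in\mathcal F$, and let $c$ attain the minimum in (11). A member contained in $I$ either lies in $[c-|I|/4,c+|I|/4]$ or has an endpoint in $I$ outside this interval. By Chebyshev's inequality,

$$\mu(I)\le(D/2+16\lambda)|I|.\tag{13}$$

Now fix $U$. Among the members contained in $U$, repeatedly select a longest one that is disjoint from those already selected. Every member contained in $U$ meets a selected interval $I$ of at least its own length. It is then contained in $I$ or contains an endpoint of $I$. By (12) and (13),

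$$\mu(U)\le\sum_{I\text{ selected}}(D/2+1040\lambda)|I|\le(D/2+1040\lambda)|U|.$$

Thus $D\le2080\lambda$. □

Let $\mu_1,\dots,\mu_p>0$. A *block* is a list of positions $0,1,\dots,n+1$, where $n\ge0$, with the following structure.

- Position $0$ is the *head* and position $n+1$ is the *tail*. Both have mass $1$.
- Every other position $i$ has a label $j\in\{1,\dots,p\}$ and mass $w_i=\mu_j$.
- The masses satisfy $\sum_{i=1}^nw_i\le1$.

For a given $j$, mark the head, the tail and the positions labelled $j$. A *$j$-stretch* consists of two consecutive marked positions and all positions between them. Put

$$V_j(u):=\sum_{j\text{-stretches }I}\operatorname{Var}_I(u).$$

**Lemma 7** *If $u_0-u_{n+1}\ge1/2$, then every $V_j(u)$ is positive and*

$$\sum_{j:\ V_j(u)<1/8}\frac{\mu_j}{\sqrt{V_j(u)}}\le366.$$

*Proof* If $V_j(u)=0$, then $u$ is constant, which is excluded. A label that does not occur has a single stretch, so $V_j(u)\ge(u_0-u_{n+1})^2/2\ge1/8$. It therefore suffices to bound the sum over the set $\mathcal J$ of all labels that occur. Note that $\sum_{j\in\mathcal J}\mu_j\le1$.

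By Lemma 2 we may assume that $u$ is nonincreasing. By continuity we may assume that it is strictly decreasing. Put $\Delta:=u_0-u_{n+1}\ge1/2$.

For $j\in\mathcal J$, identify each $j$-stretch $I=\{a,\dots,b\}$ with the interval $[u_b,u_a]$. Give it the weight $\mu_I:=\mu_j$, and put

$$\lambda_I:=\operatorname{Var}_I(u)/|I|^3>0.$$

The total weight of these intervals is $\sum_{i=1}^nw_i+\sum_{j\in\mathcal J}\mu_j\le2$.

Each labelled position is an endpoint of exactly two stretches. The head and the tail each receive endpoint weight $\sum_{j\in\mathcal J}\mu_j\le1$. The endpoint measure of any subfamily is therefore at most $2\sum_iw_i\delta_{u_i}$. Applying Lemma 6 to the subfamily with $\lambda_I\le\lambda$ gives

$$\sum_{\lambda_I\le\lambda}\mu_I\le4160\,\lambda\Delta\qquad(\lambda>0).$$

List the intervals in order of nondecreasing $\lambda_I$, and let $m_I$ be the cumulative weight up to and including $I$. Then $m_I\le4160\lambda_I\Delta$, so

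$$\sum_I\frac{\mu_I}{\sqrt{\lambda_I}}\le\sqrt{4160\Delta}\,\sum_I\frac{\mu_I}{\sqrt{m_I}}\le\sqrt{4160\Delta}\int_0^2\frac{dm}{\sqrt m}\le183\sqrt\Delta .\tag{14}$$

For fixed $j\in\mathcal J$, Hölder's inequality over the $j$-stretches gives

$$\Delta=\sum_I\operatorname{Var}_I(u)^{1/3}\lambda_I^{-1/3}\le V_j(u)^{1/3}\Big(\sum_I\lambda_I^{-1/2}\Big)^{2/3}.$$

Hence $V_j(u)^{-1/2}\le\Delta^{-3/2}\sum_I\lambda_I^{-1/2}$. Multiply by $\mu_j$ and sum over $j\in\mathcal J$. By (14), the result is at most $183/\Delta\le366$. □

For a point $\hat x$ returned by a method, define the normalized residuals

$$\rho_0:=\frac{(1-\kappa)\|\hat x-S\hat x\|}{2R},\qquad\rho_j:=\frac{d_j(\hat x)}{L_jR}.$$

Condition (3) says that $\rho_j\le1/n_j$ for all $j$.

**Proposition 8** *In the setting of Definition 2, suppose that a deterministic method spends at most $\Lambda>0$ on every elementary instance. For every integer $B\ge1$ there is an elementary instance on which the following hold.*

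(a) *$\rho_0\ge\frac38(1+\Lambda/c_0)^{-1/2}$.*

(b) *If $B=1$ or $\rho_0\le1/(16\sqrt B)$, then, with the convention $1/0=\infty$,*

$$\sum_{j\ge1:\ \rho_j\le1/(16\sqrt B)}\frac{c_j}{\rho_j}\le\frac{1300\,\Lambda}{\sqrt B}.$$

*When $S$ is absent, the same assertion holds for (b) with $B=1$.*

*Proof* Put

$$\mu_j:=\frac{Bc_j}\Lambda,\qquad a:=\frac R{2\sqrt B},\qquad A:=\Big\lfloor\frac\Lambda{c_0}\Big\rfloor+1,\qquad a_0:=\frac R{2\sqrt A}.$$

Identify each output space isometrically with $H\times H\times\mathbb R$.

We build the instance while the method runs. The *submitted* vectors are the arguments of the $T_j$ and of $S$, and the two $H$-components of the arguments of the $T_j^*$. A *fresh* vector is a unit vector orthogonal to all vectors chosen earlier and to all vectors submitted so far, including those of the current request.

*Choice of the vectors.* We arrange vectors in blocks. Open the first block with a fresh head $e^\circ$, and treat the requests as follows.

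- At a request concerning output $j$, choose a fresh vector. If the output requests of the current block, including this one, have total price at most $\Lambda/B$, append the vector to the block with label $j$. Otherwise make it the tail of the block, and open a new block with a fresh head.
- At the $i$th request for $S$, choose a fresh vector $g_i$.

The answers are specified below. Stop when the method returns a point $\hat x$, or just before its total price would exceed $\Lambda$. Count $\hat x$, if it exists, as submitted. Then close the current block with a fresh tail, and choose fresh vectors for those of $g_1,\dots,g_A$ that are still undefined. These include $g_A$.

Each block closed during the run accounts for a price greater than $\Lambda/B$. Hence there are at most $B$ blocks in all. Each of them is a block in the sense of Lemma 7.

*The instance.* Let $w_e$ be the mass of a block vector $e$, and set

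$$x^*:=a\sum_e\sqrt{w_e}\,e+a_0\sum_{i=1}^Ag_i .$$

Then $\|x^*\|^2\le3Ba^2+Aa_0^2=R^2$. For every chosen vector $f$, put $u_f(x):=\langle x,f\rangle/\langle x^*,f\rangle$.

For a stretch $I$, let $E_I$ be the space of vectors in the span of $I$ that are orthogonal to $x^*$. Then

$$\|P_{E_I}x\|^2=a^2\operatorname{Var}_I(u(x)).\tag{15}$$

Number the $j$-stretches of each block consecutively. Distinct stretches of the same parity are disjoint. Let $\Pi_j'$ and $\Pi_j''$ be the sums of $P_{E_I}$ over the odd and the even $j$-stretches of all blocks, respectively. Both are orthogonal projections. Define

$$T_jx:=\frac{L_j}{\sqrt3}\big(\Pi_j'x,\ \Pi_j''x,\ \langle x,e^\circ\rangle\big),\qquad Q_j:=\Big\{\frac{L_j}{\sqrt3}(0,0,a)\Big\}.$$

Then $\|T_j\|\le L_j$ and $T_jx^*\in Q_j$.

Let $F$ consist of $g_1,\dots,g_A$ and the heads of all blocks except the first. Put $\gamma(s):=\min\{1,\max\{0,4s\}\}$, and define

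$$\theta_{g_1}:=1,\qquad\theta_{g_i}:=\gamma(u_{g_{i-1}})\ \ (i\ge2),\qquad\theta_f:=\max\{\gamma(u_{f^-}),\gamma(u_{g_A})\}\ \ (f\in F\text{ a head}),$$

where $f^-$ is the tail of the preceding block. Set

$$Sx:=x-\frac2{1-\kappa}\sum_{f\in F}\theta_f(x)\langle x-x^*,f\rangle f .$$

If $Sx=x$, we obtain successively $u_{g_1}(x)=\dots=u_{g_A}(x)=1$. All the factors $\theta_f(x)$ then equal $1$. Therefore

$$\operatorname{Fix}(S)=\{x:\langle x-x^*,f\rangle=0\text{ for all }f\in F\}.$$

Inequality (1) now follows from $\theta_f\ge\theta_f^2$. The mapping $I-S$ is a continuous function of finitely many bounded linear functionals, so it is continuous and demiclosed at zero. Since $x^*\in\Omega$, the instance is elementary.

*The answers.* We check that each answer for this instance depends only on choices made by the time it is given.

The mapping $P_{Q_j}$ is a constant known from the start. At a request for $T_j$ or $T_j^*$, the vector chosen for that request completes a $j$-stretch. Every later $j$-stretch consists of vectors chosen at or after that request. These are orthogonal to its submitted vectors, so the later stretches contribute zero.

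At the $i$th request for $S$, the argument is orthogonal to $g_i,\dots,g_A$ and to every tail not yet chosen. Hence $\theta_f$ vanishes there for every $f\in F$ not yet chosen.

We can thus answer each request as it arrives, consistently with the final instance. On that instance the method spends at most $\Lambda$. The construction must therefore have ended with a returned point $\hat x$. From now on, $u$ and $\theta$ are evaluated at $\hat x$. Note that $u$ vanishes at $g_A$ and at the last tail.

*Proof of (a).* Let $i$ be the first index with $u_{g_i}<1/4$. Then $\theta_{g_i}=1$, so $\rho_0R\ge\frac34a_0$. Since $A\le1+\Lambda/c_0$, this gives (a).

*Proof of (b).* We may assume that the sum is not empty. By (15), for each $j$ in the sum,

$$(u_{e^\circ}-1)^2+\sum_{\text{blocks}}V_j(u)=12B\rho_j^2\le\frac3{64}.\tag{16}$$

In particular, $u_{e^\circ}\ge3/4$.

Consider the first block whose tail has $u<1/4$. If it is not the first block, then $B>1$ and its head $f$ has $\theta_f=1$. In that case $a|u_f-1|\le\rho_0R$, whence $|u_f-1|\le1/8$. In either case $u\ge3/4$ at the head, so $u$ drops by at least $1/2$ across this block.

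Apply Lemma 7 to this block. By (16),

$$\sum_j\frac{Bc_j}{\Lambda\sqrt{12B}\,\rho_j}\le366,$$

where $j$ runs over the indices in (b). Since $366\sqrt{12}<1300$, assertion (b) follows.

When $S$ is absent, take $B=1$ and omit the vectors $g_i$ and the mapping $S$. □

We can now state the main theorem.

**Theorem 9** *In the setting of Definition 2, let $p\geq 1$ and the prices $c_j>0$ be arbitrary, and let all $n_j$ exceed $1$. Then*

$$\frac1{1316}\sum_{j=1}^pc_jn_j\ \le\ \mathcal C_{\rm abs}\ \le\ 6\sum_{j=1}^pc_jn_j,\qquad\qquad\frac{\Phi}{30000}\ \le\ \mathcal C\ \le\ 18\,\Phi .$$

*The lower bounds remain true if only elementary instances are allowed.*

*Proof* The upper bounds follow from Theorem 3 with $z_0=x_0$ and $N_j=\lceil n_j\rceil$, and from Theorem 4.

For the lower bounds, consider a method that achieves (3) at a price of at most $\Lambda$ on every elementary instance. Run it with $T_j=0$, $Q_j=\{0\}$ and $S=I$, and let $\hat x$ be the result. Choose $x^*$ with $\|x^*\|=R$ and $\|\hat x-x^*\|\ge R$.

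If no request concerned output $j$, replace that output by $T_j=L_jI$ and $Q_j=\{L_jx^*\}$. If $S$ is present but was never requested, replace it by $Sx=x-\frac2{1-\kappa}(x-x^*)$. Either replacement leaves the run unchanged and makes (3) false. Every constraint is therefore requested, and

$$\sum_jc_j\le\Lambda,\tag{17}$$

where the sum includes $c_0$ when $S$ is present.

Proposition 8(b) with $B=1$ gives $\sum_{j\ge1,\,n_j\ge16}c_jn_j\le1300\Lambda$. Together with (17), this yields

$$\sum_{j\ge1}c_jn_j\le1316\Lambda,\tag{18}$$

whether or not $S$ is present. This proves the bound for $\mathcal C_{\rm abs}$.

Now let $S$ be present, and let $1\le\ell\le n_0$. By Proposition 8(a) and (17),

$$\ell c_0n_0\le c_0n_0^2\le\tfrac{64}9(c_0+\Lambda)\le15\Lambda .$$

If $\ell\ge16$, take $B=\lfloor\ell^2/256\rfloor$. Then $16\sqrt B\le\ell\le23\sqrt B$ and $\rho_0\le1/n_0\le1/(16\sqrt B)$. Proposition 8(b) gives

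$$\ell\sum_{j\ge1,\ n_j\ge\ell}c_jn_j\le23\cdot1300\,\Lambda=29900\,\Lambda .$$

If $\ell<16$, the same inequality follows from (18). Adding the two estimates and maximizing over $\ell$ gives $\Phi\le30000\Lambda$. □

Proposition 8 does not refer to a stopping criterion. It therefore also gives the cost of combining the residuals into a single objective.

**Corollary 10** *In the setting of Definition 2, let $S$ be absent, let all $n_j\ge16$, and let $1\le\sigma<\infty$. The optimal deterministic cost of finding $x$ with $\sum_j(d_j(x)/\varepsilon_j)^\sigma\le1$ lies between $\Phi_\sigma/1300$ and $6\Phi_\sigma$, where*

$$\Phi_\sigma:=\Big(\sum_{j=1}^p(c_jn_j)^{\sigma/(\sigma+1)}\Big)^{(\sigma+1)/\sigma}.$$

*Proof* By Hölder's inequality, $\Phi_\sigma$ is the minimum of $\sum_jc_jn_j/t_j$ over all $t_j>0$ with $\sum_jt_j^\sigma\le1$. For the upper bound, apply Theorem 3 with $N_j=\lceil n_j/t_j\rceil$ at a minimizer. For the lower bound, apply Proposition 8(b) with $B=1$ and put $t_j:=n_j\rho_j$. The criterion forces $\rho_j\le1/16$ for all $j$, so $\Phi_\sigma\le\sum_jc_j/\rho_j\le1300\Lambda$. □

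For equal parameters, enforcing the tolerances through the least squares sum ($\sigma=2$) thus costs a factor of order $\sqrt p$ more than solving (3). Through the Fermat–Torricelli sum ($\sigma=1$), the factor has order $p$.

## 4 Numerical example

The figures in this section are evaluations of the bounds proved above, not the results of a computer experiment.

**Example 1** Let $S$ be absent, and let $n_j=10^{j+1}$ and $c_j=10^{p-j}$ for $1\le j\le p$. The cheap outputs are then the ones needed most accurately. For $p=4$, Table 1 lists the numbers of visits for which Theorem 3 guarantees (3).

**Table 1** Guaranteed cost of Algorithm 1 for $p=4$

| Clocks | $N_1$ | $N_2$ | $N_3$ | $N_4$ | Total price |
|---|---|---|---|---|---|
| One common clock | $10^5$ | $10^5$ | $10^5$ | $10^5$ | $3.333\times10^8$ |
| One clock per output | $10^2$ | $10^3$ | $10^4$ | $10^5$ | $1.2\times10^6$ |

For general $p$, Theorem 9 shows that the optimal cost has order $p\,10^{p}$. By comparison, consider any deterministic method that makes equally many requests for all outputs. Applying Theorem 9 with prices concentrated on output $p$ shows that it needs at least $n_p/1316$ requests per output in the worst case. Its cost therefore has order at least $10^{2p}$.

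The example also shows the role of Lemma 7. If hard instances for the separate outputs are placed in orthogonal subspaces, their radii must satisfy $\sum_jR_j^2\le R^2$. That construction yields only order $\sqrt p\,10^{p}$.

Finally, add a demicontractive constraint with $c_0=1$ and $n_0=100$. On its own it has $c_0n_0^2=10^4$. For $p=4$, however, it raises the quantity governing the optimal cost from $\sum_{j\ge1}c_jn_j=4\times10^5$ to $\Phi=4.001\times10^7$.

## 5 Conclusion

In a consistent SFPMOS, each output set accessed by projection can be handled at the rate $\|T_j\|R_0/N_j$, however many other outputs there are and however often they are visited. For deterministic methods in infinite dimension, the resulting cost $\sum_jc_jn_j$ is optimal up to an absolute constant, for every choice of prices. A demicontractive fixed-point constraint changes the optimal cost to $\Phi$. Algorithm 2 attains this cost up to an absolute constant, and its results converge strongly as the tolerances tend to zero when $I-S$ is demiclosed at zero.

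These bounds count evaluations and do not charge the auxiliary projections. For relaxed outputs we have proved only the upper bound (7). Their optimal joint cost, and the optimal cost of randomized methods with unequal parameters, are not determined here.
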